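# Short Proofs for Computing the Local Minimizers of a Trust-Region Subproblem

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of Fortin's convergence theorem for two secant methods that compute the local-nonglobal minimizer of a quadratic function on a sphere or a ball. As in the original theorem, arithmetic is exact, the smallest eigenvalue of the Hessian is simple, and its eigenvector is not orthogonal to the linear term. If the minimizer exists, both methods converge to it, finitely or superlinearly. If there is none for some larger radius, both correctly report in finitely many steps that there is none. The proof has two main ingredients. An inversion of the sphere yields the necessary and sufficient optimality condition, and the convexity behind both methods follows because a sum of log-convex functions is log-convex. For a nonzero linear term, the same identities also give Fortin's concave reformulation of the global problem on the sphere, without semidefinite programming.

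## Introduction

A trust-region method minimizes a smooth function by repeatedly minimizing a quadratic model over a ball. After scaling the radius to one, each step is an instance of

$$\text{(TRS)}\qquad \min\ q(x):=x^TAx-2a^Tx\quad\text{s.t.}\quad \|x\|\le 1,$$

where $A$ is a real symmetric matrix. We write (TRS$_=$) for the problem with the constraint $\|x\|=1$. Either problem may have a *local-nonglobal minimizer*, that is, a local minimizer which is not global. This point matters when further constraints cut off the global minimizers.

Fortin's thesis [3] computes it by two secant iterations, each of which evaluates an eigenvalue of a parameterized matrix. The main theorem is [3, Theorem 3.6], with its twin [3, Theorem 3.10] for the second iteration. It assumes that the smallest eigenvalue of $A$ is simple, that its eigenvector is not orthogonal to $a$, and that nonexistence of the minimizer persists when the radius is slightly increased. It concludes that the iteration either converges to the local-nonglobal minimizer or correctly reports that there is none.

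We prove this as Theorem 3.1, for both iterations and both problems at once. The proof is simpler than the original in three places.

1. **The optimality condition.** The thesis imports the theory of Martínez [8]. We prove what is needed, in the sharp form of Wang and Xia [13], by sending the candidate point to infinity. The question becomes whether a quadratic function is negative on a nonempty bounded set. No second-order conditions, feasible curves or higher derivatives are used.
2. **Convexity.** The thesis differentiates twice, separates two cases and pairs the terms of a double sum, once for each method. We observe that the first derivative is, up to an additive constant, the logarithmic derivative of a sum of log-convex functions.
3. **The iteration.** A single invariant, that the iterates never pass a root, covers both existence and nonexistence.

Section 1 reviews earlier work. Section 2 sets up the eigenvalue functions and treats global minimizers. Section 3 proves the main theorem and does not depend on §2.2. Beyond elementary calculus and linear algebra, we use only the first-order multiplier rule, Sylvester's law of inertia, eigenvalue interlacing and Hölder's inequality.

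### 0.1 Notation

Norms are Euclidean, the dimension is $n\ge2$, and $a\neq0$. The $j$-th smallest eigenvalue of a symmetric matrix $M$ is $\lambda_j(M)$, its null space is $\mathcal N(M)$, and its pseudoinverse is $M^\dagger$. We abbreviate $\lambda_j:=\lambda_j(A)$. The coordinates of $a$ in a corresponding orthonormal eigenbasis $e_1,\dots,e_n$ are $a_1,\dots,a_n$.

Fix $\bar\lambda<\lambda_1$ such that

$$B:=A-\bar\lambda I\quad\text{and}\quad c:=B^{-1}a\quad\text{satisfy}\quad\|c\|\le1 .$$

The choice $\bar\lambda=\lambda_1-\|a\|$ of [3] has this property. The eigenvalues of $B$ are $b_j:=\lambda_j-\bar\lambda>0$. The two parameterized matrices are

$$B(\gamma):=B-\frac{1}{1-\gamma}B^{-1/2}aa^TB^{-1/2}\quad(\gamma\ne1),\qquad D(t):=\begin{pmatrix}t&-a^T\\-a&A\end{pmatrix}.$$

## 1 Literature Review

### 1.1 Global Minimizers

The optimality conditions for global minimizers, and the identity (2.1) behind them, are classical; see Moré and Sorensen [9]. Rendl and Wolkowicz [10] reduced the problem to maximizing a concave function built from $\lambda_1(D(t))$. Fortin [3] obtained a parallel reduction with $\lambda_1(B(\gamma))$, starting from a semidefinite description of the ellipsoids contained in a ball. Secular equations for such matrices, as in Lemma 2.1, are standard [5].

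### 1.2 Local-Nonglobal Minimizer

Martínez [8] proved that there is at most one local-nonglobal minimizer. His necessary condition and his sufficient condition differ in the strictness of inequalities. Lucidi, Palagi and Roma [7] proved strict complementarity for the ball, and Wang and Xia [13] showed that the sufficient condition is necessary. The statement of Lemma 3.1 belongs to these authors.

Later proofs, written for more general quadratic constraints, exclude a degenerate tangent direction by constructing a feasible curve. Wang, Song and Xia [12] separate cases and compute third derivatives. Ai, Zhang and Yuan [1] solve for a curve in a plane and then prove separately that the Hessian of the Lagrangian is nonsingular. Moving along a chord of the sphere to improve a stationary point is an old idea [7, 9]. Our inversion parameterizes all these chords at once; we have not seen it used for this purpose.

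The two secant methods, their initial bounds and the statement of Lemma 3.3 are Fortin's. A journal version of this work is [4]; our numbering and comparisons refer only to the thesis. Hsia, Sheu and Yuan [6] used log-convexity of the secular function to prove uniqueness for regularized subproblems, which is the closest precedent we know for our proof of Lemma 3.3. Salahi, Taati and Wolkowicz [11] compute the minimizer by a different method, based on a generalized eigenvalue problem of order $2n$.

## 2 Global Minimizers

### 2.1 Stationary Points and Eigenvalue Functions

If $\|x\|=1$ and $(A-\lambda I)x=a$, then expanding gives, for every $y$,

$$q(y)-q(x)=(y-x)^T(A-\lambda I)(y-x)+\lambda(\|y\|^2-1).\tag{2.1}$$

For $\lambda$ outside the spectrum of $A$, put $\mu:=\lambda-\bar\lambda$ and

$$x(\lambda):=(A-\lambda I)^{-1}a,\qquad \varphi(\lambda):=\|x(\lambda)\|^2=\sum_j\frac{a_j^2}{(\lambda_j-\lambda)^2},$$

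$$p(\lambda):=\lambda+a^Tx(\lambda)=\lambda+\sum_j\frac{a_j^2}{\lambda_j-\lambda},\qquad d(\lambda):=c^Tx(\lambda)=\sum_j\frac{a_j^2}{b_j(b_j-\mu)}.$$

Since $b_j-\mu=\lambda_j-\lambda$, we have term by term

$$p'=1+\varphi,\qquad d'=\sum_j\frac{a_j^2}{b_j(b_j-\mu)^2}=x(\lambda)^TB^{-1}x(\lambda)>0,\qquad \varphi=d+\mu d'.\tag{2.2}$$

**Lemma 2.1.** *Suppose $\lambda$ is not an eigenvalue of $A$.*

1. *$\lambda$ is an eigenvalue of $D(t)$ if and only if $t=p(\lambda)$. The eigenspace is then spanned by $(1,x(\lambda))$.*
2. *For $\gamma\ne1$, $\lambda-\bar\lambda$ is an eigenvalue of $B(\gamma)$ if and only if $1-\gamma=d(\lambda)$. The eigenspace is then spanned by $B^{-1/2}x(\lambda)$.*

*Proof.* Write the eigenvectors as $(y_0,z)$ and $B^{-1/2}z$ respectively. The eigenvalue equations become

$$(A-\lambda I)z=y_0a,\qquad a^Tz=(t-\lambda)y_0,\tag{2.3}$$

and

$$(A-\lambda I)z=\frac{c^Tz}{1-\gamma}\,a.\tag{2.4}$$

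In both cases $z$ must be a nonzero multiple of $x(\lambda)$. Substituting $z=x(\lambda)$ gives the stated conditions. □

### 2.2 Constructing an Optimal Solution

Let $f(\gamma):=\gamma\lambda_1(B(\gamma))$ for $\gamma<1$, and let $\hat\gamma:=1-\lim_{\lambda\nearrow\lambda_1}d(\lambda)$. Then $\hat\gamma=-\infty$ except in the *hard case* $a\perp\mathcal N(A-\lambda_1I)$.

The function $d$ is an increasing convex bijection from $(-\infty,\lambda_1)$ onto $(0,1-\hat\gamma)$. Since $\lambda_1(B(\gamma))\le b_1$ for $\gamma<1$, Lemma 2.1 gives

$$\mu(\gamma):=\lambda_1(B(\gamma))=\begin{cases}b_1,&\gamma\le\hat\gamma,\\ d^{-1}(1-\gamma)-\bar\lambda,&\hat\gamma<\gamma<1.\end{cases}\tag{2.5}$$

For $\hat\gamma<\gamma<1$ put $x_\gamma:=x(\bar\lambda+\mu(\gamma))$. In the notation of [3], this is $(1-\gamma)Bv/a^Tv$, where $B^{1/2}v$ is an eigenvector for $\mu(\gamma)$. In the hard case, $x_\gamma$ tends to $x_{\hat\gamma}:=(A-\lambda_1I)^\dagger a\ne0$ as $\gamma\searrow\hat\gamma$. We can now prove the reformulation in [3, (2.13) and Theorems 2.2, 2.3].

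**Theorem 2.1.**

1. *The function $f$ is concave on $[0,1)$. Its derivative is $b_1$ for $\gamma<\hat\gamma$, and*
$$f'(\gamma)=\mu(\gamma)-\frac{\gamma}{x_\gamma^TB^{-1}x_\gamma}=\frac{\|x_\gamma\|^2-1}{x_\gamma^TB^{-1}x_\gamma}\qquad(\hat\gamma<\gamma<1).\tag{2.6}$$
*In the hard case these formulas also give the one-sided derivatives at $\hat\gamma$.*
2. *It has a unique maximizer $\gamma^*$ on $(-\infty,1)$, and $\gamma^*\ge\max\{0,\hat\gamma\}$. If $\gamma^*>\hat\gamma$, let $x^*:=x_{\gamma^*}$. If $\gamma^*=\hat\gamma$, then $\|x_{\hat\gamma}\|\le1$; let $x^*$ be any unit vector in $x_{\hat\gamma}+\mathcal N(A-\lambda_1I)$. Then $x^*$ solves* (TRS$_=$) *with multiplier $\lambda^*=\bar\lambda+\mu(\gamma^*)$, and*
$$f(\gamma^*)=\min_{\|x\|=1}(x-c)^TB(x-c).$$

*Proof.* By (2.5), $\mu(\cdot)$ is continuous, concave and nonincreasing. Hence the right derivative $\mu+\gamma\mu'$ of $f$ is nonincreasing on $[0,1)$. For $\gamma>\hat\gamma$ we have $\mu'=-1/d'$ and $\gamma=1-d$, so (2.2) gives (2.6). The one-sided derivatives follow by taking limits.

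The norm $\|x_\gamma\|$ decreases strictly to $0$ as $\gamma\nearrow1$. Outside the hard case it tends to $\infty$ as $\gamma\to-\infty$. Thus $f'$ changes sign exactly once, from positive to negative. This happens at $\hat\gamma$ if the hard case holds and $\|x_{\hat\gamma}\|\le1$, and otherwise at the point where $\|x_\gamma\|=1$. In both cases

$$\|x^*\|=1,\qquad (A-\lambda^*I)x^*=a,\qquad\lambda^*\le\lambda_1,\qquad c^Tx^*=1-\gamma^*,$$

where we use $c\perp\mathcal N(A-\lambda_1I)$ in the hard case. So $\gamma^*\ge1-\|c\|\ge0$, and $x^*$ is a global minimizer by (2.1).

On the sphere, $(x-c)^TB(x-c)$ differs from $q(x)$ by a constant. Since $B(x^*-c)=\mu(\gamma^*)x^*$, its value at $x^*$ is $\mu(\gamma^*)(1-c^Tx^*)=f(\gamma^*)$. □

## 3 Local-Nonglobal Minimizer

Let (P) denote either problem, and let (P$_\Delta$) be the same problem with radius $\Delta>0$. Put

$$J:=(\lambda_1,\beta),\qquad \beta:=\begin{cases}\lambda_2&\text{for the sphere},\\ \min\{\lambda_2,0\}&\text{for the ball}.\end{cases}$$

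The interval $J$ is empty if $\beta\le\lambda_1$.

### 3.1 Optimality Conditions

**Lemma 3.1.** *The local-nonglobal minimizers of* (P$_\Delta$) *are exactly the points $x(\lambda)$ with*

$$\lambda\in J,\qquad\varphi(\lambda)=\Delta^2,\qquad\varphi'(\lambda)<0.$$

*Each of them is a strict local minimizer.*

*Proof.* Replacing $x$ and $a$ by $x/\Delta$ and $a/\Delta$, we may take $\Delta=1$.

*The sphere.* By the multiplier rule, we need only consider unit vectors $x$ with $Hx=a$, where $H=A-\lambda I$ for some $\lambda$. The inversion

$$y=x-\frac{2w}{\|w\|^2}$$

is a bijection from $\{w\ne0\}$ onto $\{y\ne x\}$, with

$$\|y-x\|=\frac2{\|w\|},\qquad \|y\|^2=1+\frac{4(1-x^Tw)}{\|w\|^2}.$$

It therefore maps the hyperplane $\Pi:=\{w:x^Tw=1\}$ onto the sphere with $x$ removed. For $w\in\Pi$, (2.1) reads

$$q(y)-q(x)=\frac{4\,w^THw}{\|w\|^4}.$$

Hence *$x$ is a local-nonglobal minimizer if and only if the set $W:=\{w\in\Pi:w^THw<0\}$ is nonempty and bounded.*

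A nonempty $W$ is bounded if and only if $H$ is positive definite on $x^\perp$. Indeed, let $w\in W$ and suppose that $z^THz\le0$ for some nonzero $z\perp x$. Choose the sign of $z$ so that $w^THz\le0$. Then $W$ contains the ray $\{w+\rho z:\rho\ge0\}$. Conversely, if $H$ is positive definite on $x^\perp$, then $w^THw>0$ for all large $w\in\Pi$. This also proves strictness.

Suppose now that $W$ is nonempty and bounded, and let $w$ minimize $w^THw$ on $\Pi$. Then

$$x^Tw=1,\qquad Hw=\nu x,\qquad \nu=w^THw<0.\tag{3.1}$$

So the decomposition $\mathbb R^n=\mathbb Rw\oplus x^\perp$ is $H$-orthogonal. By the law of inertia, $H$ has one negative and $n-1$ positive eigenvalues, which means $\lambda_1<\lambda<\lambda_2$. Moreover $\varphi'(\lambda)=2x^TH^{-1}x=2/\nu<0$.

Conversely, let $\lambda_1<\lambda<\lambda_2$ and $\varphi'(\lambda)<0$. Then $\nu:=2/\varphi'(\lambda)$ and $w:=\nu H^{-1}x$ satisfy (3.1). So $w\in W$, and the same decomposition and the law of inertia show that $H$ is positive definite on $x^\perp$.

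*The ball.* Let $x$ be a local-nonglobal minimizer, and let $y$ be a feasible point with $q(y)<q(x)$. If $\nabla q(x)=0$, then $q(x+\rho(y-x))-q(x)=\rho^2(q(y)-q(x))<0$ for $0<\rho\le1$, which is impossible. The multiplier rule therefore gives $\|x\|=1$ and $Hx=a$ with $\lambda<0$. By (2.1), $(x-y)^TH(x-y)<0$. Since $x^T(x-y)>0$, a multiple of $x-y$ lies in $W$. Thus $x$ is a local-nonglobal minimizer on the sphere, with $\lambda<0$.

Conversely, at such a point $x^T\nabla q(x)=2\lambda<0$, so near $x$ the function $q$ decreases strictly along outward rays. Hence $q(y)>q(y/\|y\|)\ge q(x)$ for $y$ near $x$ with $\|y\|<1$. So $x$ is a strict local-nonglobal minimizer on the ball. □

On $J$, only the first term of $\varphi'=2\sum_j a_j^2(\lambda_j-\lambda)^{-3}$ can be negative. A local-nonglobal minimizer can therefore exist only under the following assumption, which is also that of [3] and which we make from now on.

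**Assumption 3.1.** $\lambda_1<\lambda_2$ and $a_1\ne0$.

### 3.2 Computing a Local-Nonglobal Minimizer

We describe both methods with one parameter $s$, an eigenvalue function $\Lambda$, a secular function $\sigma$, and bounds $L$ and $U$.

| | First method | Second method |
|---|---|---|
| $s$ | $1-\gamma$ | $t$ |
| $\Lambda(s)$ | $\bar\lambda+\lambda_1(B(1-s))$ if $s<0$; $\ \bar\lambda+\lambda_2(B(1-s))$ if $s>0$ | $\lambda_2(D(s))$ |
| $\sigma$ | $d$ | $p$ |
| $[L,U]$ | $[-1,1]$ | $[\lambda_1-\Vert a\Vert,\ \lambda_2+\Vert a\Vert]$ |

In the first method, following [3], $\Lambda(0)$ is the root of $d$ in $(\lambda_1,\lambda_2)$ if there is one, and $\lambda_2$ otherwise. When $\Lambda(s)\in J$, define

$$h(s):=\|x(\Lambda(s))\|^2-1.$$

Apart from the special value $s=0$ of the first method, Lemma 2.1 obtains $x(\Lambda(s))$ from an eigenvector.

**Lemma 3.2.** *Suppose $J\neq\varnothing$. Then $\sigma$ maps $J$ increasingly onto an interval $S=(-\infty,\omega)$, where $\omega\le\infty$. On $S$, the function $\Lambda$ is its smooth inverse. Outside $S$, $\Lambda\ge\beta$.*

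*Proof.* We have $\sigma'>0$ by (2.2), and $\sigma(\lambda)\to-\infty$ as $\lambda\searrow\lambda_1$ because $a_1\ne0$. This gives $S$ and a smooth inverse.

The interlacing inequalities for bordered matrices and rank-one updates [2, Chapter III] state that

$$\lambda_j(D(t))\le\lambda_j\le\lambda_{j+1}(D(t)),\qquad \lambda_j(M)\le\lambda_j(M+uu^T)\le\lambda_{j+1}(M)$$

for symmetric $M$, whenever the indices are in range. So $\Lambda(s)\in[\lambda_1,\lambda_2]$, and no other eigenvalue of $D(s)$, respectively of $B(1-s)+\bar\lambda I$, lies in $(\lambda_1,\lambda_2)$. By Lemma 2.1, for $\lambda\in J$ we thus have $\Lambda(s)=\lambda$ if and only if $s=\sigma(\lambda)$.

It remains to exclude $\Lambda(s)=\lambda_1$. For $\lambda=\lambda_1$, the $e_1$-component of (2.3) or (2.4) forces the coefficient of $a$ to vanish. Then $z$ is a multiple of $e_1$ orthogonal to $a$ or to $c$, so the eigenvector is zero, a contradiction. At the special value $s=0$ of the first method, the claims hold by definition. □

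**Lemma 3.3.** *Suppose $J\ne\varnothing$. Then $h$ is strictly convex on $S$, tends to $\infty$ as $s\to-\infty$, and has all its roots in $[L,U]$.*

*Proof.* A finite sum of log-convex functions $g_j$ is log-convex, and strictly so if one summand is. Indeed, for $0<\theta<1$, Hölder's inequality gives

$$\sum_j g_j(\theta u+(1-\theta)v)\le\sum_j g_j(u)^\theta g_j(v)^{1-\theta}\le\Big(\sum_j g_j(u)\Big)^{\theta}\Big(\sum_j g_j(v)\Big)^{1-\theta}.$$

Since $h'(\sigma(\lambda))=\varphi'(\lambda)/\sigma'(\lambda)$, we must show that this quotient increases strictly on $J$. There $\mu=\lambda-\bar\lambda>0$, and (2.2) gives

$$\frac{\varphi'}{p'}=\frac{p''}{p'}=\frac{\partial\log p'}{\partial\lambda},\qquad\qquad \frac{\varphi'}{d'}=2+\frac{\mu d''}{d'}=2+\frac{\partial\log d'}{\partial\log\mu}.\tag{3.2}$$

The function $(\lambda_j-\lambda)^{-2}=(b_j-\mu)^{-2}$ is strictly log-convex both in $\lambda$ and in $\log\mu$. Its logarithmic derivatives in these two variables are

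$$\frac{2}{\lambda_j-\lambda}\qquad\text{and}\qquad\frac{2\mu}{b_j-\mu}=\frac{2b_j}{\lambda_j-\lambda}-2,$$

and both increase strictly on $J$, because $b_j>0$. By (2.2), $p'$ and $d'$ are nonnegative combinations of these functions and the constant $1$, with a positive coefficient for $j=1$. So both are strictly log-convex in either variable, and both quotients in (3.2) increase strictly.

The limit holds because $\varphi(\lambda)\to\infty$ as $\lambda\searrow\lambda_1$. Finally, $\|x(\lambda)\|=1$ implies $|d(\lambda)|\le\|c\|\le1$ and $|p(\lambda)-\lambda|\le\|a\|$, which gives the bounds. □

### 3.3 The Algorithm

For the sphere, the following is Algorithm 3.2.1 or 3.2.2 of [3], according to the column of the table. For the ball, the test $\Lambda(s_k)\ge\beta$ includes the additional stopping rule [3, (3.37) and (3.75)].

**Algorithm 3.1.** Set $s_0=L-0.1$ and $s_1=L$. For $k=1,2,\dots$:

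1. Stop and report *none* if $\Lambda(s_k)\ge\beta$, or if $s_k>U$, or else if
$$m_k:=\frac{h(s_k)-h(s_{k-1})}{s_k-s_{k-1}}\ge0.$$
2. If $h(s_k)=0$, stop and return $x(\Lambda(s_k))$.
3. Set $s_{k+1}=s_k-h(s_k)/m_k$.

**Theorem 3.1.** *Let Assumption 3.1 hold, and run Algorithm 3.1 in exact arithmetic, with either method and for either problem* (P).

1. *If* (P) *has a local-nonglobal minimizer $x^*$, then $x^*$ is strict and is the only one. The algorithm never reports* none. *The iterates increase to a point $s^*$ with $x(\Lambda(s^*))=x^*$, and either reach it in finitely many steps or converge Q-superlinearly.*
2. *If* (P$_{1+\epsilon}$) *has no local-nonglobal minimizer for some $\epsilon>0$, then neither does* (P), *and the algorithm reports* none *after finitely many steps.*

*Proof.* If $J=\varnothing$, there is no local-nonglobal minimizer, and the algorithm stops at once because $\Lambda(s_1)\ge\lambda_1\ge\beta$. So let $J\ne\varnothing$.

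By Lemmas 3.1 and 3.2, the local-nonglobal minimizers of (P$_\Delta$) are strict and correspond to the points $s\in S$ with

$$h(s)=\Delta^2-1,\qquad h'(s)<0.\tag{3.3}$$

By Lemma 3.3, there is exactly one such point if $\Delta^2-1>\inf h$, and none otherwise.

We claim that every iterate $s_k$ with $k\ge1$ satisfies

$$s_{k-1}<s_k\qquad\text{and}\qquad h>0\ \text{ on }\ S\cap(-\infty,s_k).\tag{3.4}$$

For $k=1$ this follows from Lemma 3.3. Suppose it holds for $k$ and step 3 is reached. Then $s_k\in S$, $m_k<0$ and $h(s_k)>0$, so $s_{k+1}>s_k$. On $S\cap[s_k,s_{k+1})$, the convex function $h$ lies on or above its secant line through $s_{k-1}$ and $s_k$, and that line is positive there. This proves (3.4).

If the algorithm never stops, the iterates increase and are bounded by $U$, so they converge. Convexity gives $m_1\le m_k<0$. Hence, as in [3, Lemma 3.9],

$$0<h(s_k)=|m_k|(s_{k+1}-s_k)\le|m_1|(s_{k+1}-s_k)\longrightarrow0.\tag{3.5}$$

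*Item 1.* Let $s^*$ satisfy (3.3) with $\Delta=1$. By (3.4) and Lemma 3.3, $s_k\le s^*\le U$. Also $h$ decreases strictly on $(-\infty,s^*]\subset S$. So no test in step 1 succeeds. The iterates therefore either stop at a root in $(-\infty,s^*]$ or, by (3.5), converge to one, and the only such root is $s^*$. If there are infinitely many iterates, then

$$\frac{s^*-s_{k+1}}{s^*-s_k}=1-\frac1{m_k}\cdot\frac{h(s^*)-h(s_k)}{s^*-s_k}\longrightarrow0,$$

because both difference quotients tend to $h'(s^*)\ne0$.

*Item 2.* Here $\inf h\ge(1+\epsilon)^2-1>0$. So (P) has no local-nonglobal minimizer, step 2 never stops the algorithm, and (3.5) is impossible. The algorithm must stop in step 1. □

Assumption 3.2.3 of [3] guarantees that one of the two items applies. Theorem 3.1 therefore contains [3, Theorems 3.6 and 3.10]. It also gives the superlinear rates of [3, Corollaries 3.4 and 3.7] without their hypothesis that the root is simple. That hypothesis can also be removed by citing [13].

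**Remark 3.1.** In item 2, nonexistence at radius one alone is not enough. Take $A=\operatorname{diag}(-3,-1)$ and $a=(1,1)^T/\sqrt2$. On $J$ we have $\varphi\ge1$, with equality only at $-2$, so there is no local-nonglobal minimizer. But $h$ decreases strictly up to its root, and the argument for item 1 shows that the algorithm never reports *none*.

**Remark 3.2.** For the ball, the persistence assumption of [3] must be imposed on the ball problem itself, as in item 2. Take $A=\operatorname{diag}(-1,1)$ and $a=(1,0)^T$. The sphere has a local-nonglobal minimizer with multiplier $0$, so the assumption for the sphere holds vacuously, while the ball has no such minimizer. In the second method, strict convexity keeps every iterate strictly below $p(0)$, and the algorithm for the ball never stops.

## Conclusion

The convergence theorem rests on two observations. After an inversion, a point is a local-nonglobal minimizer on the sphere exactly when a quadratic function is negative on a nonempty bounded set. By (3.2), the function to which the secant method is applied is convex because $p'$ and $d'$ are sums of log-convex terms. The rest is the monotonicity of the secant method on a convex function. As in [3], the analysis assumes exact eigenpairs and does not address errors made by the eigenvalue solver.
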